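\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{assm}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\St}{\tilde{\Sigma}_{\tau}}

\title{A Short Proof of the $\Hinf$-Norm Formula for Edge Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the $\Hinf$-norm formula of Farhat, Abou Jaoude, and Hudoba de Badyn for edge consensus. The setting is theirs: single integrators on a connected undirected graph with positive time scales and edge weights, with node and edge disturbances scaled in proportion to the square roots of these parameters. The proof is one matrix identity, which writes the matrix in the formula as the squared frequency response plus a positive semidefinite remainder that vanishes at zero frequency. It needs no diagonalization, change of realization, or bounded real lemma. The other three theorems of their paper follow in a few lines each. A three-agent example shows that the gain can peak at a nonzero frequency if the disturbances are scaled differently.
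\end{abstract}

\section{INTRODUCTION}
In a consensus network, agents exchange relative measurements in order to agree on a common value. The $\Hinf$-norm from the disturbances to the differences across the edges measures how far finite-energy disturbances can push the agents apart. Zelazo and Mesbahi \cite{ZM} studied this norm for unweighted graphs using the edge states of a spanning tree. Foight, Hudoba de Badyn, and Mesbahi \cite{F19,F20} studied the $\mathcal{H}_2$-norm of the model with edge weights and node time scales, and found a scaling of the disturbances under which its Gramian is explicit.

For that scaling, Farhat, Abou Jaoude, and Hudoba de Badyn \cite{FAH} obtained an exact expression for the $\Hinf$-norm \cite[Theorem 1]{FAH}, together with an expression for a weighted output and two sets of bounds \cite[Theorems 2--4]{FAH}. The substance of the first result is that the gain peaks at zero frequency. In \cite{FAH}, the state matrix is diagonalized, and the location of the peak is then asserted in two lemmas whose proofs are omitted, with a reference to \cite[Propositions 3.5 and 3.6]{ZM}. Their remaining theorems use a simultaneous diagonalization, Weyl's inequality, and a majorization theorem.

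Symmetry is a known cause of a peak at zero frequency. This is the case for state-space symmetric systems \cite{TG}, as exploited for flow networks in \cite{JWS}, and symmetry also underlies the closed-form controllers of \cite{LR,BPR}. The closest general result that we know is due to Jongsma et al.\ \cite[Lemma 2]{JMG}, who prove it using the bounded real lemma and the Kalman decomposition. It can be applied to the transpose of the edge consensus system, as explained in Remark \ref{rmk:comparison}. The present argument works directly on the matrices in the statement and uses none of these results.

For connected undirected graphs and the disturbance scaling of \cite{FAH}, the contributions of this paper are:
\begin{enumerate}
\item We prove \cite[Theorem 1]{FAH}, for an arbitrary output matrix, by expanding one product of three matrices. The same step locates the peak and evaluates it.
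\item We deduce \cite[Theorems 2--4]{FAH}, and sharpen one of the lower bounds for trees.
\item We show by example that the scaling assumption cannot simply be dropped. In particular, \cite[Lemma 3]{FAH}, which is stated for general covariances, fails in that generality.
\end{enumerate}

Notation is collected in \S\ref{sec:prelim}, and the model is derived in \S\ref{sec:model}. The proofs occupy \S\ref{sec:main}, the example is in \S\ref{sec:example}, and \S\ref{sec:conclusion} concludes.

\section{NOTATION AND PRELIMINARIES}
\label{sec:prelim}
We write $U^T$ and $U^*$ for the transpose and conjugate transpose of $U$, and $\bar\sigma(U)=\lambda_{\max}(UU^*)^{1/2}$ for its largest singular value. The symbols $\succ$ and $\succeq$ denote the definite and semidefinite orders. If $U\succeq0$, then $\bar\sigma(U)=\lambda_{\max}(U)$. For a stable transfer matrix $\Phi$,
\[
\|\Phi\|_\infty=\sup_{\omega\in\mathbb{R}}\bar\sigma\big(\Phi(j\omega)\big).
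\]

Throughout, $\mathcal{G}$ is a connected undirected graph on $n\ge2$ nodes. The positive diagonal matrices $E$ and $W$ hold the time scales of the nodes and the weights of the edges. The smallest and largest weights are $w_{\min}$ and $w_{\max}$.

Orient the edges arbitrarily, fix a spanning tree, and list its edges first. Let $D$ and $D_\tau$ be the incidence matrices of the graph and of the tree. The columns of $D_\tau$ form a basis of the column space of $D$, so $D=D_\tau R$ with $R=[\,I\;\;T\,]$ for some matrix $T$. Since $D_\tau$ and $R^T$ have full column rank,
\[
L:=D_\tau^TE^{-1}D_\tau\succ0,\qquad M:=RWR^T\succ0 .
\]
The matrix $L$ is the time-scaled edge Laplacian, denoted by $L_{e,s}^{\tau}$ in \cite{FAH}.

\section{EDGE CONSENSUS}
\label{sec:model}
The agents are driven by node disturbances $\hat w$ and edge disturbances $\hat v$, and the output is the vector of differences across all edges:
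\begin{equation}
\label{eq:nodes}
E\dot x=-DWD^Tx+\Omega\hat w-D\Gamma\hat v,\qquad z=D^Tx .
\end{equation}
The matrices $\Omega$ and $\Gamma$ scale the disturbances and are called covariance matrices in \cite{FAH}. Put $x_\tau=D_\tau^Tx$ and $A=LM$. Multiplying the dynamics by $D_\tau^TE^{-1}$ gives the edge consensus model
\begin{equation}
\label{eq:edges}
\dot x_\tau=-Ax_\tau+D_\tau^TE^{-1}\Omega\hat w-LR\Gamma\hat v,\qquad z=R^Tx_\tau ,
\end{equation}
whose transfer matrix is denoted by $\Sigma_\tau$. This model is stable. Indeed, if $Ay=\lambda y$ with $y\ne0$, then $\lambda\,y^*My=(My)^*L(My)>0$, so $\lambda$ is real and positive.

Theorems 1--4 of \cite{FAH} are stated under the following assumption, which is in force throughout \S\ref{sec:main}.
\begin{assm}
\label{assm}
$\Omega=\sigma_wE^{1/2}$ and $\Gamma=\sigma_vW^{1/2}$ for some scalars $\sigma_w,\sigma_v\ge0$.
\end{assm}
The transfer matrix of \eqref{eq:edges} then becomes\footnote{The factor $R$ in the second block of $B$ is missing from the corresponding display in \cite{FAH}. It is present in the state equation there and is needed for the dimensions to agree.}
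\begin{equation}
\label{eq:tf}
\St(s)=R^T(sI+A)^{-1}B,\qquad
B=\begin{bmatrix}\sigma_wD_\tau^TE^{-1/2}&-\sigma_vLRW^{1/2}\end{bmatrix}.
\end{equation}
The system with weighted output is $\Pi_\tau=W^{1/2}\St$.

\section{MAIN RESULTS}
\label{sec:main}
We first prove the norm formula and then derive its consequences. The theorems are numbered as in \cite{FAH}.

\subsection{$\Hinf$ Performance}
\begin{thm}
\label{thm:main}
Under Assumption \ref{assm}, let $P=\sigma_w^2(MLM)^{-1}+\sigma_v^2M^{-1}$. For every real matrix $C$ with $n-1$ columns,
\[
\big\|C(sI+A)^{-1}B\big\|_\infty^2=\bar\sigma(CPC^T),
\]
and the supremum is attained at $\omega=0$. In particular, $\|\St\|_\infty^2=\bar\sigma(Z)$, where
\[
Z=R^TPR=\sigma_w^2R^T(RWR^TLRWR^T)^{-1}R+\sigma_v^2R^T(RWR^T)^{-1}R .
\]
\end{thm}
\begin{proof}
Since $A=LM$ and $A^T=ML$,
\[
AP=\sigma_w^2M^{-1}+\sigma_v^2L,\qquad APA^T=\sigma_w^2L+\sigma_v^2LML=BB^T .
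\]
The first matrix is symmetric, so $AP=PA^T$. Hence, for real $\omega$, the terms linear in $\omega$ cancel in the product
\begin{equation}
\label{eq:key}
(j\omega I+A)\,P\,(j\omega I+A)^*=BB^T+\omega^2P .
\end{equation}
Multiplying by $F=C(j\omega I+A)^{-1}$ on the left and by $F^*$ on the right gives
\[
CPC^T=(FB)(FB)^*+\omega^2FPF^* .
\]
The last term is positive semidefinite and vanishes at $\omega=0$. Thus $\bar\sigma(FB)^2\le\bar\sigma(CPC^T)$ for all $\omega$, with equality at $\omega=0$, and $FB$ is the frequency response.
\end{proof}

\begin{rmk}
\label{rmk:comparison}
The cancellation in \eqref{eq:key} is a weighted form of the standard identity $(j\omega I+S)(j\omega I+S)^*=S^2+\omega^2I$ for real symmetric $S$. Taking the matrix $P$ from the statement as the weight makes it unnecessary to symmetrize $A$. Both $AP$ and $P$ occur in the $\mathcal{H}_2$ analysis of \cite{F20}: the first is twice the Gramian in \cite[Eq.~(7)]{F20}, and the second is the position block $\mathbf{X}_1$ for double integrators in \cite[Theorem 3]{F20}.

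For comparison, \cite[Lemma 2]{JMG} states that a stable transfer matrix $C_0(sI-A_0)^{-1}B_0$ has its peak gain at zero frequency if $C_0A_0=KC_0$ for some symmetric $K$. With $N=E^{-1/2}DW^{1/2}$, one has $AB=B\,\diag(NN^T,N^TN)$, so that lemma applies to the transposed system. That route consists of proving the lemma, finding and checking this relation, and evaluating the gain at zero frequency. The proof above needs only the two products that the last of these steps already involves, followed by \eqref{eq:key}.
\end{rmk}

\subsection{Weighted Output and Bounds}
Choosing the output matrix $W^{1/2}R^T$ separates the two kinds of disturbance.
\begin{thm}
\label{thm:pi}
Under Assumption \ref{assm}, let $X=W^{1/2}R^T(MLM)^{-1}RW^{1/2}$. Then
\[
\|\Pi_\tau\|_\infty^2=\sigma_w^2\bar\sigma(X)+\sigma_v^2,\qquad \bar\sigma(X)=1/\lambda_{\min}(A).
\]
\end{thm}
\begin{proof}
Take $C=W^{1/2}R^T$, so that $C^TC=M$. Recall that products $UV$ and $VU$ have the same nonzero eigenvalues. Therefore $X=C(MLM)^{-1}C^T$ has the nonzero eigenvalues of $(MLM)^{-1}M=A^{-1}$, and $CPC^T$ has those of $PM=\sigma_w^2A^{-1}+\sigma_v^2I$. The eigenvalues of $A$ are positive, so both claims follow from Theorem \ref{thm:main}.
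\end{proof}

The next comparison needs only the definition of the norm.
\begin{thm}
\label{thm:bounds}
Under Assumption \ref{assm},
\[
\frac{\|\Pi_\tau\|_\infty}{\sqrt{w_{\max}}}\le\|\St\|_\infty\le\frac{\|\Pi_\tau\|_\infty}{\sqrt{w_{\min}}} .
\]
\end{thm}
\begin{proof}
Apply $\sqrt{w_{\min}}\,\|y\|_2\le\|W^{1/2}y\|_2\le\sqrt{w_{\max}}\,\|y\|_2$ to $y=\St(j\omega)u$, and take the supremum over $\omega$ and over unit vectors $u$.
\end{proof}

For trees, the norm can be bounded using the extreme weights and the extreme eigenvalues $\ell_{\min}$ and $\ell_{\max}$ of $L$. Define
\[
f(\ell,w)=\frac{\sigma_w^2}{\ell w^2}+\frac{\sigma_v^2}{w}.
\]
\begin{thm}
\label{thm:tree}
Under Assumption \ref{assm}, if $\mathcal{G}$ is a tree, then
\[
\max\big\{f(\ell_{\min},w_{\max}),\,f(\ell_{\max},w_{\min})\big\}\le\|\St\|_\infty^2\le f(\ell_{\min},w_{\min}).
\]
\end{thm}
\begin{proof}
Here $R=I$ and $M=W$. By Theorem \ref{thm:main}, $\|\St\|_\infty^2$ is the maximum over real unit vectors $y$ of
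\[
y^TZy=\sigma_w^2\,u^TL^{-1}u+\sigma_v^2\,y^TW^{-1}y,\qquad u=W^{-1}y .
\]
Both $\|u\|_2$ and $y^TW^{-1}y$ lie in $[1/w_{\max},1/w_{\min}]$, which gives the upper bound. Choosing $y$ so that $Lu=\ell_{\min}u$ gives the first lower bound. If $y$ is the coordinate vector of a lightest edge, both quantities equal $1/w_{\min}$, and $u^TL^{-1}u\ge\|u\|_2^2/\ell_{\max}$ gives the second.
\end{proof}

In the notation of \cite[Theorem 4]{FAH}, we have $U=f(\ell_{\min},w_{\min})$, $L_1=f(\ell_{\min},w_{\max})$, and
\[
L_2=\frac{\sigma_w^2}{\ell_{\max}w_{\max}^{3/2}w_{\min}^{1/2}}+\frac{\sigma_v^2}{w_{\max}}\le f(\ell_{\max},w_{\min}).
\]
Theorem \ref{thm:tree} therefore implies the bounds $\max\{L_1,L_2\}\le\|\St\|_\infty^2\le U$ given there.

\begin{rmk}
The input-output map of \eqref{eq:edges} is that of \eqref{eq:nodes}, in which no spanning tree appears. Choosing another tree only reorders the edges, along with their weights. Hence $\|\St\|_\infty$ does not depend on the tree, contrary to the discussion after \cite[Theorem 1]{FAH}. This does not affect the four theorems.
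\end{rmk}

\section{THREE-AGENT EXAMPLE}
\label{sec:example}
Consider the path $1\to2\to3$ with $E=I$ and $W=\diag(4,1)$. Then $R=I$ and
\[
L=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad A=\begin{bmatrix}8&-1\\-4&2\end{bmatrix}.
\]
Under Assumption \ref{assm} with $\sigma_w=\sigma_v=1$,
\[
P=\frac1{24}\begin{bmatrix}7&2\\2&40\end{bmatrix},\qquad AP=\begin{bmatrix}9/4&-1\\-1&3\end{bmatrix},
\]
so $AP$ is symmetric although $A$ is not. Theorem \ref{thm:main} gives $\|\St\|_\infty^2=(47+\sqrt{1105})/48\approx1.67$. Theorem \ref{thm:tree} places this value in $[4/3,2]$, and \cite[Theorem 4]{FAH} places it in $[5/16,2]$.

Now abandon Assumption \ref{assm} and take $\Omega=0$ and $\Gamma=\diag(4,0)$. The only nonzero column of $\Sigma_\tau(s)$ is
\[
\frac{-1}{s^2+10s+12}\begin{bmatrix}8s+12\\-4s\end{bmatrix},
\qquad\text{so}\qquad
\bar\sigma\big(\Sigma_\tau(j\omega)\big)^2=\frac{80\omega^2+144}{\omega^4+76\omega^2+144}.
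\]
This equals $1$ at $\omega=0$ and $224/221$ at $\omega=1$. By continuity, the gain at $\omega=1$ still exceeds the gain at $\omega=0$ for the positive definite choices $\Omega=\delta I$ and $\Gamma=\diag(4,\delta)$ with small $\delta>0$.

Thus the equality $\|\Sigma_\tau\|_\infty=\bar\sigma(\Sigma_\tau(0))$ of \cite[Lemma 3]{FAH} fails for general covariances, and diagonalizability of $A$ alone cannot locate the peak. Theorem \ref{thm:main} establishes the equality under Assumption \ref{assm}, which is the case needed for the four theorems.

\section{CONCLUSION}
\label{sec:conclusion}
For edge consensus on a connected undirected graph under Assumption \ref{assm}, the $\Hinf$-norm formula of \cite{FAH} follows from the identity \eqref{eq:key}. The weighted-output formula and the bounds then need only elementary linear algebra. The identity relies on the input matrix as well as the state matrix, and for other disturbance scalings the peak can move away from zero frequency.

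\begin{thebibliography}{9}
\bibitem{ZM} D. Zelazo, M. Mesbahi, Edge agreement: Graph-theoretic performance bounds and passivity analysis, IEEE Transactions on Automatic Control 56 (2011) 544--555.
\bibitem{F19} D. R. Foight, M. Hudoba de Badyn, M. Mesbahi, Time scale design for network resilience, IEEE Conference on Decision and Control, 2019. arXiv:1909.07864.
\bibitem{F20} D. R. Foight, M. Hudoba de Badyn, M. Mesbahi, Performance and design of consensus on matrix-weighted and time scaled graphs, arXiv:2006.04617, 2020.
\bibitem{FAH} O. Farhat, D. Abou Jaoude, M. Hudoba de Badyn, $\Hinf$ network optimization for edge consensus, European Journal of Control (2021), doi:10.1016/j.ejcon.2021.06.032. arXiv:2107.02595.
\bibitem{TG} K. Tan, K. M. Grigoriadis, Stabilization and $H^\infty$ control of symmetric systems: An explicit solution, Systems \& Control Letters 44 (2001) 57--72.
\bibitem{JWS} A. Johansson, J. Wei, H. Sandberg, K. H. Johansson, J. Chen, Optimization of the $\Hinf$-norm of dynamic flow networks, arXiv:1710.03154, 2017.
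\bibitem{LR} C. Lidstr\"om, A. Rantzer, Optimal distributed $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix, arXiv:1510.00070, 2015.
\bibitem{BPR} C. Bergeling, R. Pates, A. Rantzer, On closed-form H-infinity optimal control and large-scale systems, arXiv:1903.06444, 2019.
\bibitem{JMG} H.-J. Jongsma, P. Mlinari\'c, S. Grundel, P. Benner, H. L. Trentelman, Model reduction of linear multi-agent systems by clustering and associated $\mathcal{H}_2$- and $\Hinf$-error bounds, arXiv:1610.02432, 2016.
\end{thebibliography}

\end{document}
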